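# DIFFERENTIABILITY AND NON-DIFFERENTIABILITY IN QUASI-STATIC ELASTOPLASTICITY WITH HARDENING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the solution of quasi-static von Mises elastoplasticity with linear kinematic hardening depends on the load, without regularization or discretization. For every homogeneous isotropic body in two or three dimensions, the solution operator fails to be directionally differentiable, even in the sense of distributions, at some smooth volume force and on a dense set of loads. For such bodies in three dimensions, it is not locally Lipschitz from $W^{1,\infty}(0,T;W_D^{-1,\beta})$ to stresses in $L^\beta$ for any $\beta\in(1,\infty)\setminus\{2\}$. On the other hand, for general material tensors we prove Fréchet differentiability, with stresses measured in $L^\beta$, $\beta<2$, at every load whose process is strictly complementary, unloads only transversally and at finitely many instants, and has rates in $L^\infty(\Omega;L^2(0,T))$. No regularity of the elastic-plastic interface is required.

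**Mathematics Subject Classification.** 49K40, 49J40, 74C05, 42B15.

**Keywords and phrases.** Quasi-static elastoplasticity, directional differentiability, optimal control of variational inequalities, rate-independent systems.

## 1. INTRODUCTION

This paper deals with the sensitivity of quasi-static elastoplastic processes with respect to the load. One implicit Euler step for such a process is the static problem, for which Betz and Meyer [1] proved second-order sufficient optimality conditions. Their analysis has two ingredients. The static solution operator is Lipschitz continuous in $L^\beta$ for some $\beta>2$. Under an integrability condition it is also Bouligand differentiable, which improves the weak directional differentiability found in [12]. Since the quasi-static model is the physically relevant one, it is important to know whether these properties survive in continuous time. To our knowledge this has not been decided.

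Optimality conditions for the quasi-static model were derived by Wachsmuth [16, 17] through time discretization and regularization. Second-order conditions are available for a regularized model [15]. Without regularization, directional differentiability is known for the scalar play operator [4, 6] and for parabolic obstacle problems [2, 7]. These problems have an order structure that elastoplasticity lacks. The closest work is that of Brokate and Christof [5]. They show that the vector stop operator of a finite-dimensional polyhedron is Hadamard directionally differentiable, pointwise in time, precisely if the polyhedron is non-obtuse.

We prove three results.

1. **Directional differentiability fails** (Theorem 4.1). For every homogeneous isotropic body there is a smooth volume force at which the displacement has no one-sided derivative with respect to the load factor. Loads with this property are dense. As in [5], the cause is that the order in which constraints become active matters. Here this follows from the unboundedness of a singular integral operator on $L^\infty$.

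2. **The $L^\beta$ estimate fails** (Theorem 5.1). For homogeneous isotropic bodies in three dimensions, the counterpart of the Lipschitz estimate of [1] is false for every $\beta\in(1,\infty)\setminus\{2\}$. This is not caused by changes of the active set. Rotating the flow direction acts on perturbations as a parallel transport whose holonomy depends on the wave vector, and this focuses them.

3. **Fréchet differentiability holds at regular loads** (Theorem 3.4), with stresses measured in $L^\beta$, $\beta<2$. Regularity means strict complementarity, unloading only at finitely many transversal load reversals, and a bound on the rates. The material may be anisotropic and heterogeneous, the interface may be rough, and the perturbed processes are unrestricted.

The third result does not cover gradual unloading, neutral loading, or unbounded plastic strains. The loads in the first two are not pure boundary tractions. We do not derive second-order conditions.

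Section 2 collects preliminary results. Section 3 contains the differentiability theorem and its consequence for optimal control. The two counterexamples are given in Sections 4 and 5.

### Notation

Let $\mathbb S$ denote the symmetric $d\times d$ matrices, with scalar product $\sigma:\tau$ and norm $|\cdot|$. Let $\mathbb S_D$ be the trace-free ones, and $\sigma^D$ the deviator of $\sigma$. We write $a\odot b=\frac12(a\otimes b+b\otimes a)$ and

$$V=W_D^{1,2}(\Omega;\mathbb R^d),\qquad H=L^2(\Omega;\mathbb S_D),\qquad Q=\Omega\times(0,T),$$

$$X=\{\ell\in H^1(0,T;V'):\ell(0)=0\},\qquad Y_\beta=L^\beta(\Omega;\mathbb S^2)\times W_D^{1,\beta}(\Omega;\mathbb R^d).$$

The index $D$ on a Sobolev space indicates zero trace on $\Gamma_D$, and $W_D^{-1,\beta}=(W_D^{1,\beta'})'$. Scalar products and norms in $L^2(\Omega)$ are written $(\cdot,\cdot)$ and $\|\cdot\|$. Elements of $H^1(0,T;H)$ are taken to be absolutely continuous in $t$ for almost every $x$. The letter $c$ denotes a generic positive constant.

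### Statement of the problem

We normalize the yield stress to one. Given $\ell\in X$, the displacement $u$, the plastic strain $p$ and the generalized stress $\Sigma=(\sigma,\chi)$ satisfy

$$
\begin{aligned}
&\sigma=\mathbb C(\varepsilon(u)-p),\qquad \chi=-\mathbb Hp,\qquad y=\sigma^D+\chi^D,\\
&(\sigma,\varepsilon(v))=\langle\ell,v\rangle\quad\text{for all }v\in V,\\
&\dot p=\lambda y,\qquad 0\le\lambda\perp|y|-1\le0,\qquad p(0)=0,
\end{aligned}\tag{QS}
$$

see [10, 16]. The solution operator is $G(\ell)=(\Sigma,u)$. The associated control problem reads

$$\text{Minimize } J(u,u(T),g)\quad\text{subject to (QS) with }\langle\ell(t),v\rangle=\int_{\Gamma_N}g(t)\cdot v\,ds, \tag{P}$$

where $g\in U=\{g\in H^1(0,T;L^2(\Gamma_N;\mathbb R^d)):g(0)=0\}$.

**Assumption 1.1** (standing assumption). The set $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded Lipschitz domain. Its boundary is split into a relatively open part $\Gamma_N$ and a closed part $\Gamma_D$ of positive measure, and $\Omega\cup\Gamma_N$ is regular in the sense of Gröger [9]. The tensors $\mathbb C,\mathbb H\in L^\infty(\Omega;\mathcal L(\mathbb S))$ are symmetric and uniformly coercive.

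We call the body *homogeneous isotropic* if $\mathbb C\varepsilon=2\mu\varepsilon+\lambda_L(\operatorname{tr}\varepsilon)I$ and $\mathbb H=h_0\,\mathrm{id}$, with constants $\mu,h_0>0$ and $d\lambda_L+2\mu>0$.

## 2. KNOWN AND PRELIMINARY RESULTS

Define $u_\ell,Rp\in V$ by

$$(\mathbb C\varepsilon(u_\ell),\varepsilon(v))=\langle\ell,v\rangle,\qquad(\mathbb C\varepsilon(Rp),\varepsilon(v))=(\mathbb Cp,\varepsilon(v))\qquad\text{for all }v\in V,$$

and set

$$s=(\mathbb C\varepsilon(u_\ell))^D,\qquad\mathbb Ap=\big(\mathbb C(p-\varepsilon(Rp))+\mathbb Hp\big)^D.$$

We call $s$ the *input* belonging to $\ell$. The identity

$$(\mathbb Ap,\tilde p)=(\mathbb C(p-\varepsilon(Rp)),\tilde p-\varepsilon(R\tilde p))+(\mathbb Hp,\tilde p)$$

shows that $\mathbb A$ is self-adjoint and coercive on $H$. Problem (QS) is equivalent to $u=u_\ell+Rp$ together with

$$y+\mathbb Ap=s,\qquad\dot p=\lambda y,\qquad0\le\lambda\perp|y|-1\le0,\qquad p(0)=0.\tag{2.1}$$

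**Proposition 2.1** (cf. [3, 14]). *Let $\mathbb A$ be any bounded, self-adjoint and coercive operator on $H$. For $s\in H^1(0,T;H)$ with $|s(0)|\le1$, problem (2.1) has a unique solution $y,p\in H^1(0,T;H)$, $\lambda=|\dot p|$. The solution map is causal and rate independent. Moreover:*

*(i) $\dot y:\dot p=0$ a.e. in $Q$, and $\|\dot y(t)\|+\|\dot p(t)\|\le c\|\dot s(t)\|$ for almost all $t$.*

*(ii) For two inputs with the same initial value,*

$$\max_t\big(\|y_1-y_2\|^2+\|p_1-p_2\|^2\big)+\iint_Q(\lambda_1+\lambda_2)(1-y_1:y_2)\le c\,\|\dot s_1-\dot s_2\|^2_{L^1(0,T;H)}.$$

*(iii) If $s_n\to s$ in $H^1(0,T;H)$ and $s_n(0)=s(0)$, then $\lambda_n\to\lambda$ in $L^2(Q)$.*

*Proof.* With the scalar product $(\mathbb A^{-1}\cdot,\cdot)$, problem (2.1) defines the stop operator of the convex set $\{|y|\le1\}$. This gives existence, uniqueness, causality and rate independence.

We have $y:\dot y=0$ a.e. on $\{|y|=1\}$. Hence $\dot y:\dot p=0$ and $(\mathbb A\dot p,\dot p)=(\dot s,\dot p)$, which yields (i). For (ii), integrate

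$$\tfrac12\tfrac d{dt}(\mathbb A^{-1}(y_1-y_2),y_1-y_2)+\int_\Omega(\lambda_1+\lambda_2)(1-y_1:y_2)=(\mathbb A^{-1}(\dot s_1-\dot s_2),y_1-y_2).$$

In (iii), parts (i) and (ii) give $\dot p_n\rightharpoonup\dot p$ in $L^2(Q)$. The identity $(\mathbb A\dot p_n,\dot p_n)=(\dot s_n,\dot p_n)$ makes the convergence strong. □

We have no bound on difference quotients above $L^2$, so we must allow them to concentrate.

**Definition 2.2.** A sequence of functions on $\Omega$, or on $\Omega\times I$ with an interval $I$, is *negligible* if it is bounded in $L^2$ and tends to zero in measure. A bounded linear operator between such $L^2$ spaces is *tame* if it maps negligible sequences to negligible sequences.

If $(f_n)$ is negligible, then $f_n\to0$ in $L^\beta$ for all $\beta<2$, and $|f_n|\rightharpoonup0$ in $L^2$.

**Lemma 2.3.** *Multiplications by bounded functions are tame, and so are sums, products and norm limits of tame operators. The operators $\varepsilon\circ R$ and $\mathbb A$ are tame on $\Omega$ and, acting pointwise in time, on $\Omega\times I$.*

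*Proof.* The first statement is immediate. By [11, Thm. 1.1], linear elasticity defines an isomorphism $W_D^{1,\hat\beta}\to W_D^{-1,\hat\beta}$ for some $\hat\beta>2$. Hence $p\mapsto\mathbb C\varepsilon(Rp)$ is bounded on $L^{\hat\beta}(\Omega;\mathbb S)$. It is self-adjoint, so it is also bounded on $L^{\hat\beta'}$, where $\hat\beta'<2$. □

For a homogeneous isotropic body put $\kappa=2\mu+h_0$ and $\gamma=(\lambda_L+\mu)/(\lambda_L+2\mu)>0$. Then $\mathbb Aq=\kappa q-2\mu\varepsilon^D(Rq)$. On the whole space $\mathbb R^d$ the two operators are Fourier multipliers:

$$\widehat{Rq}=-2i|\xi|^{-4}\big(|\xi|^2\hat q\xi-\gamma(\xi\cdot\hat q\xi)\xi\big),\tag{2.2}$$

$$\tilde q:\mathbb A(\xi)q=\kappa\,\tilde q:q-4\mu\frac{q\xi\cdot\tilde q\xi}{|\xi|^2}+4\mu\gamma\frac{(\xi\cdot q\xi)(\xi\cdot\tilde q\xi)}{|\xi|^4}.\tag{2.3}$$

The symbol $\mathbb A(\xi)$ is symmetric on $\mathbb S_D$, with $\mathbb A(\xi)\ge h_0$.

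## 3. FRÉCHET DIFFERENTIABILITY AT REGULAR LOADS

Throughout this section $\bar\ell\in X$ is fixed. Its input is $s$, and $(y,p,\lambda)$ is the solution of (2.1).

**Definition 3.1.** The load $\bar\ell$ is *regular* if there are times $0=t_0<\dots<t_N=T$ such that the following conditions hold.

**(R1)** There are measurable functions $a_j:\Omega\to[t_{j-1},t_j)\cup\{\infty\}$, $j=1,\dots,N$, such that for almost every $x$

$$|y(x,t)|<1\ \text{ for all }t\in(t_{j-1},t_j]\text{ with }t<a_j(x),\qquad\lambda(x,t)>0\ \text{ for a.a. }t\in(a_j(x),t_j).$$

We write $E(t)=\{a_j<t\}$ for $t\in(t_{j-1},t_j]$ and call this set the plastic zone.

**(R2)** At each $t_j$, $j\ge1$, the rates $\dot y$ and $\dot p$ have essential one-sided limits in $H$ (only from the left at $T$), and $\dot p(t_j-)\ne0$ a.e. in $E(t_j)$. For $1\le j<N$ and almost every $x\in E(t_j)$ with $a_{j+1}(x)>t_j$,

$$\liminf_{t\searrow t_j}\frac{1-|y(x,t)|}{t-t_j}>0.$$

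**(R3)** $\displaystyle\operatorname*{ess\,sup}_{x\in\Omega}\int_0^T1_{E(t)}(x)\,\big(|\dot y|^2+\lambda^2\big)\,dt<\infty$.

Thus the plastic zone grows between consecutive times $t_j$, and at each $t_j$ any part of it may unload. Up to null sets, $E(t_j)=\{|y(t_j)|=1\}$, and $\lambda=0$ outside $E$. Condition (R3) holds if the strain rate belongs to $L^\infty(\Omega;L^2(0,T))$.

**Example 3.2.** Consider the homogeneous isotropic annulus $1<|x|<2$, clamped inside and twisted by a tangential traction outside. The stress is $\varphi(t)|x|^{-2}\sqrt2\,e_r\odot e_\theta$, and $y$ is given by the scalar stop operator applied to $\varphi(t)|x|^{-2}$. Let $\varphi$ be continuous and piecewise affine, with $\varphi(0)=0$ and pairwise distinct nodal values $\varphi(t_j)$.

A point can arrive at the yield surface exactly at $t_j$ only if $|\varphi(t_j)|=|x|^2$ or $|\varphi(t_j)-\varphi(t_i)|=2|x|^2$ for some $i<j$. These points form a null set, so (R1) holds. Conditions (R2) and (R3) follow from $h_0\lambda=1_E|\dot\varphi||x|^{-2}$ and the piecewise affine dependence of $y$ on $t$. Hence these cyclic loads are regular.

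Given $r\in C([0,T];H)$, the *linearized problem* is to find $(q,z,\nu)$ such that $q(0)=0$ and, for $t\in(t_{j-1},t_j]$,

$$
\begin{aligned}
&z(t)+\mathbb Aq(t)=r(t),\\
&q(t)=q(t_{j-1})+\nu(t)y(t)+\int_{t_{j-1}}^t(\lambda z-\nu\dot y)\,d\theta,\\
&\nu(t)=0\ \text{ in }\Omega\setminus E(t),\qquad y(t):z(t)=0\ \text{ in }E(t).
\end{aligned}\tag{3.1}
$$

The second line is the integrated form of $\dot q=\lambda z+\dot\nu y$. It allows $q$ to jump when a point yields. We put $Q_j=\Omega\times(t_{j-1},t_j)$ and first study one phase with general right-hand sides.

**Lemma 3.3.** *Let $\bar\ell$ be regular. Let $r,\eta,\rho$ be bounded measurable functions on $(t_{j-1},t_j]$ with values in $H$, $H$ and $L^2(\Omega)$. Then the system*

$$z+\mathbb Aq=r,\qquad q=\eta+\nu y+\int_{t_{j-1}}^{\,\cdot}(\lambda z-\nu\dot y)\,d\theta,\qquad1_{E^c}\,\nu=0,\qquad1_E\,(y:z-\rho)=0\tag{3.2}$$

*has a unique bounded solution $w=(q,z,\nu)$. It depends linearly and continuously on the data in the supremum norm over time. If a sequence of data is negligible on $Q_j$ and at time $t_j$, then so is the sequence of solutions.*

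*Proof.* Let $\mathcal Vw(t)=\int_{t_{j-1}}^t1_E(\lambda z-\nu\dot y)\,d\theta$. By (R3) and the Cauchy–Schwarz inequality in time,

$$\|\mathcal Vw(t)\|^2\le c\int_{t_{j-1}}^t\|w(\theta)\|^2\,d\theta.\tag{3.3}$$

Furthermore $\|\mathcal Vw(t)\|_{L^1(\Omega)}\le\iint_{Q_j}(\lambda+|\dot y|)|w|$, and $\lambda+|\dot y|\in L^2(Q)$. Hence $\mathcal V$ is tame on $Q_j$, and $w\mapsto\mathcal Vw(t_j)$ is tame as well.

Next consider the operator

$$M(t)\nu=1_E\,y:\mathbb A(1_E\nu y)+1_{E^c}\nu$$

on $L^2(\Omega)$. It is self-adjoint with spectrum in an interval $[c_1,c_2]\subset(0,\infty)$ independent of $t$. Therefore $M^{-1}=c_2^{-1}\sum_k(I-M/c_2)^k$ converges in norm. By Lemma 2.3, $M^{-1}$ is tame for each fixed $t$ and on $Q_j$.

With $\tilde\eta=\eta+\mathcal Vw$, system (3.2) is equivalent to

$$\nu=M^{-1}1_E\big(y:(r-\mathbb A\tilde\eta)-\rho\big),\qquad q=\tilde\eta+\nu y,\qquad z=r-\mathbb Aq.\tag{3.4}$$

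This has the form $w=\mathcal Kw+w_0$, where $\mathcal K$ is tame and $w_0$ is a tame function of the data. By (3.3), $\|\mathcal K^k\|^2\le c^k/k!$ on $L^2(Q_j)$. Thus $(I-\mathcal K)^{-1}=\sum_k\mathcal K^k$ exists and is tame. The assertions for individual times follow from (3.3) and (3.4). □

Applying the lemma phase by phase shows that (3.1) has a unique bounded solution, which depends linearly and continuously on $r$.

**Theorem 3.4.** *Let $\bar\ell\in X$ be regular. For $h\in X$, let $(q,z,\nu)$ solve (3.1) with $r=(\mathbb C\varepsilon(u_h))^D$, and put*

$$u'=u_h+Rq,\qquad\Sigma'=\big(\mathbb C(\varepsilon(u')-q),-\mathbb Hq\big).$$

*Then, for every $\beta\in(1,2)$, the remainder $\mathcal R_h=G(\bar\ell+h)-G(\bar\ell)-(\Sigma',u')$ satisfies*

$$\|\mathcal R_h\|_{L^\beta(0,T;Y_\beta)}+\|\mathcal R_h(T)\|_{Y_\beta}=o(\|h\|_X).$$

For the proof, let $h_n\in X$ with $0<\tau_n=\|h_n\|_X\to0$. Let $r_n$ be the input belonging to $h_n/\tau_n$, so that $(r_n)$ is bounded in $H^1(0,T;H)$. Denote the solution of (2.1) with input $s+\tau_nr_n$ by $(y_n,p_n,\lambda_n)$, and set

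$$z_n=\frac{y_n-y}{\tau_n},\qquad q_n=\frac{p_n-p}{\tau_n}.$$

Proposition 2.1 gives $\lambda_n\to\lambda$ in $L^2(Q)$ and

$$\max_t(\|z_n\|+\|q_n\|)\le c,\qquad\iint_Q\lambda_n(1-|y|)\le c\,\tau_n^2,\qquad\iint_Q\lambda\,|y:z_n|\le c\,\tau_n.\tag{3.5}$$

Note that $y:z_n\le0$ wherever $|y|=1$.

The main difficulty is to exclude an additional jump of $q_n$ at a load reversal. The following inequality controls time intervals of length $O(\tau_n)$ on either side of it.

**Lemma 3.7 below rests on the next two lemmas.**

**Lemma 3.5.** *Fix $K>0$, $j\ge1$ and one side of $t_j$ (the left one if $j=N$). Let $\dot p_*$ be the limit of $\dot p$ from that side. Let $I_n=[t_n',t_n'']$ be intervals on that side, within distance $K\tau_n$ of $t_j$. Then*

$$\frac1{\tau_n}\int_{I_n}\big(\mathbb A(\dot p_n-\dot p),\dot p_n-\dot p\big)\,dt\le\big(z_n(t_n'')-z_n(t_n'),\dot p_*\big)+o(1).$$

*Proof.* Put $d_n=\dot p_n-\dot p$. From $\dot y_n:\dot p_n=\dot y:\dot p=0$ and $\mathbb Ad_n=\tau_n\dot r_n-(\dot y_n-\dot y)$ we get

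$$(\mathbb Ad_n,d_n)=\tau_n(\dot z_n,\dot p_*)+\tau_n(\dot r_n,d_n)+(\dot y_n-\dot y,\dot p-\dot p_*)+(\dot y,\dot p_n).\tag{3.6}$$

By (R2), $\dot s$ is bounded in $H$ near $t_j$. Proposition 2.1(i) therefore gives

$$\int_{I_n}\big(\|\dot y_n\|^2+\|\dot p_n\|^2+\|\dot y\|^2+\|\dot p\|^2\big)\,dt\le c\,\tau_n.$$

Hence the second and third terms in (3.6) have integrals of order $o(\tau_n)$.

For the last term, let $\dot y_*$ be the limit of $\dot y$ from the chosen side. Then

$$(\dot y,\dot p_n)\le\|\dot p_n\|\Big(\|\dot y-\dot y_*\|+\big\|1_{\{|y_n|=1\}}(\dot y_*:y_n)_+\big\|\Big).\tag{3.7}$$

We claim that $\dot y_*:y(t_j)\le0$ a.e. in $E(t_j)$. On the right side this follows from $|y|\le1$. On the left side, $y:\dot y=0$ in $E(t)$ and $E(t)\nearrow E(t_j)$, so even equality holds.

For any $\theta_n\in I_n$ we have $y_n(\theta_n)\to y(t_j)$ in $H$. Along a subsequence converging almost everywhere, the function $1_{\{|y_n|=1\}}(\dot y_*:y_n)_+$ at time $\theta_n$ tends to zero pointwise. It is dominated by $|\dot y_*|$. Thus the bracket in (3.7) tends to zero uniformly on $I_n$, up to null sets. Integrating (3.6) and dividing by $\tau_n$ proves the lemma. □

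**Lemma 3.6.** *The sequence $1_E\,y:z_n$ is negligible on $Q$ and at each time $t_j$, $j\ge1$. For $1\le j<N$ and every $K>0$,*

$$\|q_n(t_j+K\tau_n)-q_n(t_j)\|\to0.\tag{3.8}$$

*Proof.* The assertion on $Q$ follows from (3.5), because $\lambda>0$ a.e. in $E$.

Passing to the limit in $\dot p=|\dot p|y$ and $|\dot p|(1-|y|)=0$ shows that both limits $\dot p_\pm=\dot p(t_j\pm)$ vanish outside $E(t_j)$ and satisfy $\dot p_\pm=|\dot p_\pm|\,y(t_j)$.

By (3.5) there are times $t_n'\in(t_j-K\tau_n,t_j)$ with

$$|(z_n(t_n'),\dot p(t_n'))|\le c/K,\qquad\dot p(t_n')\to\dot p_-,$$

where $c$ does not depend on $K$. Lemma 3.5 on $[t_n',t_j]$ yields

$$\int_\Omega|\dot p_-|\,|y(t_j):z_n(t_j)|\,dx=-(z_n(t_j),\dot p_-)\le c/K+o(1).$$

Since $K$ is arbitrary and $\dot p_-\ne0$ a.e. in $E(t_j)$, the sequence $1_E\,y:z_n$ is negligible at $t_j$.

In particular $(z_n(t_j),\dot p_+)\to0$. Moreover $(z_n(t),\dot p(t))\le0$ for almost all $t$. By (R2) and the continuity of $z_n$, this gives $(z_n(t_j+K\tau_n),\dot p_+)\le o(1)$. Lemma 3.5 on $I_n=[t_j,t_j+K\tau_n]$ now shows

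$$\frac1{\tau_n}\int_{I_n}\|\dot p_n-\dot p\|^2\,dt\to0.$$

The Cauchy–Schwarz inequality implies (3.8). □

**Lemma 3.7.** *Put $\tilde q_n(t)=q_n(t)-q_n(t_{j-1})$ for $t\in[t_{j-1},t_j]$. Then $1_{E^c}\tilde q_n$ is negligible on $Q_j$ and at time $t_j$.*

*Proof.* Fix $t\in(t_{j-1},t_j]$ such that $\{a_j=t\}$ is a null set. This admits $t=t_j$ and excludes only countably many times. It suffices to show that $\tilde q_n(t)\to0$ in measure on $D=\{a_j>t\}$. On $D\times(t_{j-1},t)$ we have $\lambda=0$, so $|\dot q_n|=\lambda_n/\tau_n$ there.

If $j=1$, then $\delta=\min_{0\le\theta\le t}(1-|y(\cdot,\theta)|)$ is positive a.e. in $D$. By (3.5), $\int_D\delta\,|q_n(t)|\le c\tau_n$, which proves the claim.

If $j\ge2$, then (R1) and (R2) show that

$$\delta=\min\Big\{1,\inf_{t_{j-1}<\theta\le t}\frac{1-|y(\cdot,\theta)|}{\theta-t_{j-1}}\Big\}$$

is positive a.e. in $D$. By (3.5),

$$\int_D\delta\,|q_n(t)-q_n(t_{j-1}+K\tau_n)|\,dx\le\frac1{K\tau_n^2}\iint_Q\lambda_n(1-|y|)\le\frac cK.$$

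Together with (3.8) this gives $\limsup_n\int_D\delta\,|\tilde q_n(t)|\le c/K$ for every $K$. □

*Proof of Theorem 3.4.* We show that in each phase the difference quotients satisfy (3.1) up to negligible errors.

*Step 1: the flow rule.* Let $\Pi=\mathrm{id}-y\otimes y$, acting on $\mathbb S_D$. We have $\dot q_n=\tau_n^{-1}(\lambda_n-\lambda)y+\lambda_nz_n$, $\Pi y=(1-|y|^2)y$ and $\lambda(1-|y|^2)=0$. Hence

$$e_n:=\Pi\dot q_n-\lambda z_n=\frac{\lambda_n}{\tau_n}(1-|y|^2)y+(\lambda_n-\lambda)\Pi z_n-\lambda(y:z_n)y.$$

By (3.5) and the convergence $\lambda_n\to\lambda$ in $L^2(Q)$, we obtain $e_n\to0$ in $L^1(Q)$.

*Step 2: the multiplier.* On $(t_{j-1},t_j]$ define

$$\iota_n(t)=\int_{t_{j-1}}^t1_E\,\dot y:\tilde q_n\,d\theta,\qquad\nu_n=1_E\,y:\tilde q_n-\iota_n,$$

$$\eta_n(t)=\tilde q_n(t)-\nu_n(t)y(t)-\int_{t_{j-1}}^t(\lambda z_n-\nu_n\dot y)\,d\theta.$$

Because $E(t)$ increases within the phase, $\nu_n$ vanishes outside $E$. By (R3), $\nu_n(t)$ and $\eta_n(t)$ are bounded in $L^2(\Omega)$, uniformly in $n$ and $t$.

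The function $F_n=\Pi\tilde q_n+\iota_ny$ is absolutely continuous in $t$ and vanishes at $t_{j-1}$. Using $\dot\Pi\tilde q_n=-(y:\tilde q_n)\dot y-(\dot y:\tilde q_n)y$, we compute

$$\dot F_n=\lambda z_n-\nu_n\dot y+e_n+1_{E^c}\dot\Pi\tilde q_n,\qquad\tilde q_n-\nu_ny=F_n+1_{E^c}(y:\tilde q_n)y.$$

Therefore

$$\eta_n(t)=1_{E^c}(y:\tilde q_n)y+\int_{t_{j-1}}^t\big(e_n+1_{E^c}\dot\Pi\tilde q_n\big)\,d\theta.$$

By Step 1, Lemma 3.7 and $\dot\Pi\in L^2(Q)$, the sequence $(\eta_n)$ is negligible on $Q_j$ and at $t_j$.

*Step 3: induction over the phases.* Let $(q_n',z_n',\nu_n')$ solve (3.1) with $r=r_n$. Suppose that $(q_n-q_n')(t_{j-1})$ is negligible, which is trivial for $j=1$. The difference $(q_n-q_n',z_n-z_n',\nu_n-\nu_n')$ solves (3.2) with

$$r=0,\qquad\eta=\eta_n+(q_n-q_n')(t_{j-1}),\qquad\rho=1_E\,y:z_n.$$

These data are negligible on $Q_j$ and at $t_j$, by Step 2 and Lemma 3.6. By Lemma 3.3, so is $q_n-q_n'$.

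Thus $q_n-q_n'$ is negligible on $Q$ and at time $T$. The displacement component of $\mathcal R_{h_n}/\tau_n$ is $R(q_n-q_n')$. Lemma 2.3 and Korn's inequality in $W_D^{1,\beta}$ finish the proof. □

The loss of integrability does not affect the objective of the control problem.

**Corollary 3.8.** *Let $J:L^2(0,T;V)\times V\times U\to\mathbb R$ be Fréchet differentiable, and let the load generated by $\bar g\in U$ be regular. Then the reduced objective $f$ of (P) is Fréchet differentiable at $\bar g$, with*

$$f'(\bar g)h=J'(\bar u,\bar u(T),\bar g)\,(u',u'(T),h).$$

*Here $\bar u$ is the displacement for $\bar g$, and $u'$ is given by Theorem 3.4 for the load generated by $h$. In particular, $f'(\bar g)=0$ if $\bar g$ is locally optimal.*

*Proof.* Let $h_n\to0$ in $U$. The displacement remainder divided by $\|h_n\|_U$, together with its value at $T$, is bounded in $L^2(0,T;V)\times V$. By Theorem 3.4 it converges weakly to zero there. Since $G$ is Lipschitz, the claim follows from the expansion of $J$. □

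## 4. FAILURE OF DIRECTIONAL DIFFERENTIABILITY

Some condition like (R1) is needed, even for smooth loads with a purely elastic response.

**Theorem 4.1.** *Let the body be homogeneous isotropic. There is a volume force $\ell\in C^\infty([0,T]\times\bar\Omega;\mathbb R^d)$ with the following properties. It is supported in a fixed compact subset of $\Omega$, vanishes at $t=0$, is constant in time on $[T/2,T]$, and produces no plastic strain. If $u_\tau$ denotes the displacement for the load $(1+\tau)\ell$, then for every $t\ge T/2$ the quotient*

$$\frac{u_\tau(t)-u_0(t)}\tau$$

*has no limit in $\mathcal D'(\Omega)$ as $\tau\searrow0$.*

*Moreover, the loads in $X$ for which this quotient has no limit in $\mathcal D'(Q)$ are dense in $X$.*

We may assume that $\bar B_{9\varrho}\subset\Omega$ for some $\varrho>0$, where balls are centered at the origin. Put $\omega=B_\varrho$ and $b=\sqrt2\,e_1\odot e_2$.

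The next lemma provides arbitrarily large plastic strains that are driven by a bounded stress. Its test functions are of the classical type used to disprove $L^\infty$ estimates, cf. [8].

**Lemma 4.2.** *There are nonnegative functions $\nu_i\in C_c^\infty(\omega)$, $i\ge1$, such that*

$$b:\mathbb A(\nu_ib)\le\tfrac14\ \text{ on }\bar\omega,\qquad\sup_i\nu_i=\infty\ \text{ on }B_{\varrho/4}.$$

*Proof.* Let $\varphi\in C_c^\infty(\Omega)$. By (2.2), the whole-space displacement for the plastic strain $(\Delta^2\varphi)b$ is a differential operator applied to $\varphi$. It has compact support in $\Omega$ and therefore equals $R((\Delta^2\varphi)b)$. Consequently

$$b:\mathbb A((\Delta^2\varphi)b)=\Psi(\partial)\varphi,\qquad\Psi(\xi)=|\xi|^4\,b:\mathbb A(\xi)b.$$

By (2.3), $b:\mathbb A(\xi)b$ equals $h_0$ at $\xi=e_1$ and $h_0+2\mu\gamma$ at $\xi=e_1+e_2$. So the quartic forms $\Psi$ and $|\xi|^4$ are linearly independent. Hence there is a homogeneous quartic polynomial $\pi$ with $\Psi(\partial)\pi=0$ and $\Delta^2\pi=1$.

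Take a smooth $\zeta_1:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1]$ and equals one on $[2,\infty)$. For $m\in\mathbb N$ set

$$\varphi_m(x)=m\,\pi(x)\,\zeta_1\big(\epsilon\log(\varrho/|x|)\big).$$

Fourth derivatives satisfy $\partial^\alpha\varphi_m=m\zeta_1\partial^\alpha\pi+O(m\epsilon)$. For $\epsilon$ small, depending on $m$, we thus have $\varphi_m\in C_c^\infty(B_{\varrho/4})$ and

$$|\Psi(\partial)\varphi_m|\le1,\qquad\Delta^2\varphi_m\ge-1,\qquad\Delta^2\varphi_m=m\ \text{ near }0.$$

Choose $0\le\psi\in C_c^\infty(\omega)$ with $\psi=1$ on $B_{\varrho/2}$. By interior regularity, $|\mathbb A(\psi b)|\le c_0$ on $\bar\omega$ for some $c_0$. The functions

$$\frac{\psi+\Delta^2\varphi_m(\cdot-x_0)}{4c_0+4},\qquad x_0\in\bar B_{\varrho/4},$$

are nonnegative and satisfy the required upper bound. For each $m$, finitely many of them have a maximum of at least $m/(4c_0+4)$ throughout $\bar B_{\varrho/4}$. Enumerating these gives the sequence. □

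*Proof of Theorem 4.1.* For $v\in C_c^\infty(\Omega;\mathbb R^d)$, the volume force $-\operatorname{div}\mathbb C\varepsilon(v)$ has input $2\mu\varepsilon^D(v)$. We describe loads by their inputs.

*Step 1: building blocks.* Choose a smooth $\zeta$ with $\zeta=1$ on $[0,\varrho]$, $0\le\zeta<1$ on $(\varrho,\infty)$, $\zeta=0$ on $[9\varrho,\infty)$, and $-\frac12\le r\zeta'(r)\le0$. Put

$$v_0=\frac{\zeta(|x|)\,bx}{2\mu},\qquad s_0=2\mu\varepsilon^D(v_0).$$

Then $|s_0|\le\max\{\zeta,\,|\zeta+|x|\zeta'|\}$. Hence $s_0=b$ on $\bar\omega$ and $|s_0|<1$ elsewhere.

The function $b:\mathbb A(\nu_ib)$ is smooth in $\Omega$, and $b:\varepsilon(fe_1)=\partial_2f/\sqrt2$. By integrating in $x_2$ and cutting off, we find $v_i\in C_c^\infty(B_{9\varrho};\mathbb R^d)$ such that $s_i=2\mu\varepsilon^D(v_i)$ satisfies

$$b:s_i=b:\mathbb A(\nu_ib)\quad\text{on }\bar\omega.$$

We have $s_0:s_i\le\frac13$ near $\bar\omega$, while $|s_0|$ is bounded away from one elsewhere. So there is $\epsilon_i>0$ with

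$$|s_0+\theta s_i|\le1+\theta/2\qquad\text{for }0\le\theta\le\epsilon_i.\tag{4.1}$$

*Step 2: response to one block.* Let $p^i(\theta)$ solve (2.1) for the input $\theta\mapsto s_0+\theta s_i$. We claim that

$$p^i(\theta)/\theta\to\nu_ib\quad\text{in }H\text{ as }\theta\searrow0.\tag{4.2}$$

Let $\tilde z=s_i-\mathbb A(\nu_ib)$, so that $b:\tilde z=0$ on $\bar\omega$. Let $\tilde y(\theta)$ be the pointwise projection of $s_0+\theta\tilde z$ onto the unit ball, and put $\tilde p(\theta)=\int_0^\theta\nu_i\tilde y$. Since $|\tilde y|=1$ on $\omega$, this pair solves (2.1) for the input $\tilde s=\tilde y+\mathbb A\tilde p$.

We have $|\partial_\theta\tilde y|\le|\tilde z|$, and $\partial_\theta\tilde y\to\tilde z$ a.e. as $\theta\to0$. By dominated convergence $\partial_\theta\tilde s\to s_i$ in $H$. Proposition 2.1(ii) gives $p^i(\theta)=\tilde p(\theta)+o(\theta)$, which proves (4.2).

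*Step 3: the load.* Let the sequence $i(n)$ take every value in $\mathbb N$ infinitely often. Put $\tau_0=1$ and choose $0<\tau_n\le\epsilon_{i(n)}$ with

$$\tau_n\big(1+\|v_{i(n)}\|_{C^n}\big)\le4^{-n^2}\tau_{n-1}.\tag{4.3}$$

Let $t_n=\frac T2(1-2^{-n})$. On $[0,t_1]$ the input $s$ moves from $0$ to $s_0/(1+\tau_1)$ along a segment. On the three thirds of $[t_n,t_{n+1}]$ it runs along the segments

$$\frac{s_0}{1+\tau_n}\ \to\ \frac{s_0+\tau_ns_{i(n)}}{1+\tau_n}\ \to\ \frac{s_0}{1+\tau_n}\ \to\ \frac{s_0}{1+\tau_{n+1}}.$$

For $t\ge T/2$ we set $s=s_0$. Each segment is parametrized by a rescaling of one smooth monotone function that is flat at both ends. By (4.3) the corresponding volume force $\ell$ is smooth. By (4.1), $|s|\le1$, so $p=0$.

*Step 4: the perturbed processes.* Fix $i$ and consider only those $n$ with $i(n)=i$. Let $(y_n,p_n,\lambda_n)$ solve (2.1) for the input $(1+\tau_n)s$.

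For $k<n$ we have $\tau_n\le\tau_k/4$ and hence $(1+\tau_n)(1+\tau_k/2)\le1+\tau_k$. By (4.1) the process is elastic up to time $t_n$, where its input equals $s_0$. On the next segment it coincides with $p^i$ on $[0,\tau_n]$, by rate independence. Therefore

$$\Lambda_n:=\frac1{\tau_n}\int_0^T\lambda_n\,dt\ \ge\ \frac{|p^i(\tau_n)|}{\tau_n}\to\nu_i\quad\text{in }L^2(\Omega).$$

By (4.3), the variation of $(1+\tau_n)s$ in $H$ over $[t_n,T]$ is at most $c_i\tau_n$. Proposition 2.1(i) then gives $\int_0^T\|\lambda_n\|\,dt\le c_i\tau_n$, and $\|y_n(t)-s_0\|\le c_i\tau_n$ for $t\ge t_n$. Thus $(\Lambda_n)$ is bounded in $L^2(\Omega)$, and

$$\|p_n(T)/\tau_n-\Lambda_ns_0\|_{L^1}+\|(1-|s_0|)\Lambda_n\|_{L^1}\le\frac2{\tau_n}\iint_Q\lambda_n|y_n-s_0|\le c_i\tau_n.$$

Along a subsequence we obtain $p_n(T)/\tau_n\rightharpoonup\Lambda^ib$ in $H$. Here $\Lambda^i\in L^2(\Omega)$ is supported in $\bar\omega$ and satisfies $\Lambda^i\ge\nu_i$.

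*Step 5: conclusion.* All processes are constant on $[T/2,T]$. There,

$$\frac{u_{\tau_n}-u_0}{\tau_n}=v_0+R\frac{p_n(T)}{\tau_n}\rightharpoonup v_0+R(\Lambda^ib)$$

along the subsequence from Step 4.

If the difference quotient had a limit in $\mathcal D'(\Omega)$, then $R((\Lambda^i-\Lambda^1)b)=0$ for all $i$. This implies $\operatorname{div}((\Lambda^i-\Lambda^1)b)=0$, and so $\partial_1(\Lambda^i-\Lambda^1)=0$. Because the support is compact, $\Lambda^i=\Lambda^1$. Hence $\Lambda^1\ge\sup_i\nu_i=\infty$ a.e. in $B_{\varrho/4}$, a contradiction.

For the density statement, note that the loads vanishing on some interval $[0,2\delta]$ are dense in $X$. To such a load add the above example, built on $[0,\delta]$, brought back to zero linearly on $[\delta,2\delta]$, and extended by zero. Since $\|v_0\|_V\le c\varrho^{d/2}$, the added load is arbitrarily small in $X$ if $\varrho$ and then the $\tau_n$ are small. By causality, the quotient for the sum has no limit in $\mathcal D'(\Omega\times(\delta/2,\delta))$. □

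## 5. FAILURE OF THE $L^\beta$ LIPSCHITZ ESTIMATE

For $\ell\in X$ put $\|\ell\|_{X_\beta}=\|\dot\ell\|_{L^\infty(0,T;W_D^{-1,\beta})}$. By Proposition 2.1(ii), the stresses are Lipschitz in $L^2$ with respect to $\|\cdot\|_{X_2}$. No other exponent is possible.

**Theorem 5.1.** *Let $d=3$, let the body be homogeneous isotropic, and let $\beta\in(1,\infty)\setminus\{2\}$. For all $L,\epsilon>0$ there are loads $\ell_1,\ell_2\in X$ with $\|\ell_i\|_{X_\beta}\le\epsilon$ and*

$$\|\Sigma_1(T)-\Sigma_2(T)\|_{L^\beta(\Omega)}>L\,\|\ell_1-\ell_2\|_{X_\beta}.$$

*Proof.* Suppose that the reverse inequality holds for some $L,\epsilon$ and all such loads. After rescaling time we may take $T=3$. In this proof $\|\cdot\|_\beta$ is the norm of $L^\beta(\mathbb R^3)$.

*Step 1: localization.* Call a displacement $u$ on $\mathbb R^3$ *admissible* if it is Lipschitz in time with values in $C^1$, has compact support, and satisfies $u(0)=0$. Given such a $u$, solve (2.1) with $\mathbb A$ replaced by $\kappa\,\mathrm{id}$ and with input $2\mu\varepsilon^D(u)$. This problem is pointwise in $x$. Put $\sigma=\mathbb C\varepsilon(u)-2\mu p$.

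For $x_0\in\Omega$ and small $\varrho$, consider the field $\varrho\,u((x-x_0)/\varrho,t)$ with the correspondingly rescaled $p$ and $\sigma$. It solves (QS) for the load defined by the rescaled stress. This load has norm $O(\varrho^{3/\beta})$ in $X_\beta$.

We apply the assumed estimate to two such fields. After extending test functions from $\Omega$ to $\mathbb R^3$, we may subtract from the stress difference any divergence-free field $\sigma_*\in W^{1,\infty}(0,3;L^\beta(\mathbb R^3;\mathbb S))$. The factors $\varrho^{3/\beta}$ cancel, and we get

$$\|y_1(3)-y_2(3)\|_\beta\le c\,\operatorname*{ess\,sup}_t\|\dot\sigma_1-\dot\sigma_2-\dot\sigma_*\|_\beta\tag{5.1}$$

for all admissible $u_1,u_2$, with $c$ independent of them.

*Step 2: linearization.* Let

$$b_1=\sqrt2\,e_2\odot e_3,\qquad b_2=\sqrt2\,e_1\odot e_3,\qquad b_3=\sqrt2\,e_1\odot e_2.$$

Let $y:[0,3]\to\mathbb S_D$ be a Lipschitz curve with $y(t)=\min(t,1)\,b_1$ on $[0,2]$ and $|y|=1$ on $[2,3]$. For $\delta>0$ put $p(t)=\delta\int_1^{\max(t,1)}y$ and $w=y+\kappa p$.

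Let $v$ be admissible with $v=0$ for $t\le1$, and let $w'=2\mu\varepsilon^D(v)$. Take

$$u_1=\frac{\zeta(x)\,w(t)x}{2\mu},\qquad u_2=u_1+\tau v,$$

where $\zeta\in C_c^\infty(\mathbb R^3)$ equals one near the support of $v$. Outside that support the two processes agree. On it, $y_1=y$, and for $t\ge1$ the function $y_2$ solves

$$\dot y_2=\dot w_2-(y_2:\dot w_2)y_2,\qquad w_2=w+\tau w',$$

provided that $y_2:\dot w_2>0$. This holds for small $\tau$, because $y:\dot w=\kappa\delta>0$.

The solution of this ordinary differential equation is differentiable in $\tau$, uniformly in $x$, as an element of $W^{1,\infty}(1,3)$. Its derivative $z$ is orthogonal to $y$ and solves

$$\dot z=(\mathrm{id}-y\otimes y)\dot w'-(\dot y:z)y-\kappa\delta z,\qquad z(1)=0.$$

Replace $\sigma_*$ in (5.1) by $-\tau\sigma_*$ and divide by $\tau$. Letting $\tau\to0$ and then $\delta\to0$, we obtain

$$\|z(3)\|_\beta\le c\,\operatorname*{ess\,sup}_t\|\dot\sigma'-\dot\sigma_*\|_\beta,\qquad\sigma'=\mathbb C\varepsilon(v)-\frac{2\mu}\kappa(w'-z),\tag{5.2}$$

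where now

$$\dot z=(\mathrm{id}-y\otimes y)\dot w'-(\dot y:z)y,\qquad z(1)=0.\tag{5.3}$$

The constant in (5.2) does not depend on the curve $y$. By a cut-off argument, (5.2) extends to fields $v$ whose time derivative is bounded in the Schwartz space.

*Step 3: special solutions.* Let $v_0$ be a Schwartz field whose Fourier transform has compact support in $\mathbb R^3\setminus\{0\}$. Put $r=2\mu\varepsilon^D(v_0)$ and $\theta(t)=\min((t-1)_+,1)$. Define $q$ and $z$, both zero for $t\le1$, by

$$\hat z=\theta\hat r-\mathbb A(\xi)\hat q,\qquad\partial_t\hat q=\frac{\dot\theta\,y:\hat r+\dot y:\hat z}{y:\mathbb A(\xi)y}\,y.\tag{5.4}$$

Then $y:z=0$, and $\dot q$ is parallel to $y$. With the whole-space operator $R$ from (2.2), let $v=\theta v_0+Rq$. Then $w'=z+\kappa q$, so $z$ solves (5.3). Moreover

$$\sigma'=\theta\,\mathbb C\varepsilon(v_0)+\mathbb C(\varepsilon(Rq)-q),$$

and the last term is divergence free. Thus (5.2) gives

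$$\|z(3)\|_\beta\le c\,\|\nabla v_0\|_\beta\tag{5.5}$$

for every curve $y$. By linearity this also holds for complex $v_0$.

*Step 4: holonomy.* On $[2,3]$ let $y$ run $k$ times around the spherical triangle with vertices $b_1,b_2,b_3$. By (5.4),

$$\hat z(2)=P(\xi)\hat r:=\hat r-\frac{b_1:\hat r}{b_1:\mathbb A(\xi)b_1}\,\mathbb A(\xi)b_1,\qquad\hat z(3)=\Theta(\xi)^k\hat z(2),$$

where $\Theta(\xi)$ is the linear map of $b_1^\perp$ produced by one circuit.

Fix $\xi$. The vector $\mathbb A(\xi)^{-1/2}\hat z$ is orthogonal to the unit vector

$$n=\frac{\mathbb A(\xi)^{1/2}y}{|\mathbb A(\xi)^{1/2}y|},$$

and for $t\ge2$ its time derivative is parallel to $n$. It is therefore parallel transported along $n$ on the unit sphere of $\mathbb S_D$. The curve $n$ is a geodesic triangle in a great two-sphere. Let $\vartheta(\xi)$ be its area.

By the Gauss–Bonnet theorem, $\Theta(\xi)$ is conjugate to a rotation through $\pm\vartheta(\xi)$ on a two-dimensional subspace. It is the identity on the complementary subspace $\{b_1,b_2,b_3\}^\perp$.

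The area $\vartheta$ is an analytic function of the Gram matrix $g_{il}=b_i:\mathbb A(\xi)b_l$. So it is real analytic on $\mathbb R^3\setminus\{0\}$ and homogeneous of degree zero. We evaluate it at two points using (2.3).

- At $\xi=e_1$ the Gram matrix is diagonal, so $\vartheta=\pi/2$.
- At $\xi=e_1+e_2$ we find $g_{13}=g_{23}=0$, $g_{12}=-\mu$ and $g_{11}=g_{22}=\kappa-\mu$. Hence $\vartheta=\arccos(-\mu/(\kappa-\mu))\ne\pi/2$.

Thus $\vartheta$ is not constant. Being analytic and homogeneous of degree zero, it is not affine on any open set.

*Step 5: contradiction.* Define the smooth real functions

$$m_k(\xi)=2\mu\,b_2:\Theta(\xi)^kP(\xi)(e_3\odot\xi)^D.$$

Let $\psi\in C_c^\infty(\mathbb R^3\setminus\{0\})$. Inserting $\hat v_0=-i\psi\hat f\,e_3$ into (5.5), for Schwartz functions $f$, shows that the Fourier multipliers $\psi m_k$ are bounded on $L^\beta$ uniformly in $k$.

Since $b_2$ annihilates $\{b_1,b_2,b_3\}^\perp$, Step 4 gives $m_{k+2}-2\cos\vartheta\,m_{k+1}+m_k=0$. Therefore

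$$m_{k+1}-e^{-i\vartheta}m_k=e^{ik\vartheta}\big(m_1-e^{-i\vartheta}m_0\big).$$

The last bracket has imaginary part $m_0\sin\vartheta$, which equals $\sqrt2\mu$ at $\xi=e_1$. Hence, for every $\psi$ supported near $e_1$, the multipliers $\psi e^{ik\vartheta}$ are uniformly bounded on $L^\beta$. Choosing $\psi=1$ at a point near $e_1$ where $\nabla^2\vartheta\ne0$ contradicts Lemma A.1. □

**Remark 5.2.** The implicit Euler solutions converge to the solution of (QS), see [16]. Under the assumptions of Theorem 5.1, the Lipschitz constants in $L^\beta$, $\beta\ne2$, of the time-discrete solution operators therefore cannot stay bounded as the step size tends to zero.

## APPENDIX A. AUXILIARY RESULT

The following lemma is a local form of a result of Hörmander [13]. We include his argument.

**Lemma A.1.** *Let $\beta\in(1,\infty)\setminus\{2\}$ and $\psi\in C_c^\infty(\mathbb R^d)$ with $\psi(\xi_0)=1$. Let $\vartheta$ be real and smooth near the support of $\psi$, with $S=\nabla^2\vartheta(\xi_0)\ne0$. Then the norms of the Fourier multipliers $\psi e^{ik\vartheta}$ on $L^\beta(\mathbb R^d)$, $k\in\mathbb N$, are unbounded.*

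*Proof.* By duality we may assume $\beta<2$. Suppose the norms are bounded by $C$. Multiplier norms are invariant under affine changes of variables and under multiplication by $e^{i(a+a'\cdot\xi)}$. Substitute $\xi=\xi_0+\sqrt{t/k}\,\eta$ and remove the affine part of the phase. The resulting multipliers converge boundedly and pointwise to $e^{it\,\eta\cdot S\eta/2}$. By Fatou's lemma, this limit has norm at most $C$ for every $t>0$.

Apply it to a standard Gaussian. The image has $L^\beta$ norm

$$c\prod_l(1+t^2s_l^2)^{\frac1{2\beta}-\frac14},$$

where the $s_l$ are the eigenvalues of $S$. This is unbounded as $t\to\infty$, a contradiction. □
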